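\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{rem}[theorem]{Remark}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{propA}{Proposition}
\renewcommand{\thepropA}{A.\arabic{propA}}
\newtheorem{lemB}{Lemma}
\renewcommand{\thelemB}{B.\arabic{lemB}}

\newcommand{\la}{\lambda}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\St}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\ord}{\operatorname{ord}}

\title{Dynamical Structure Functions as Stable Coprime Factorizations
over Strongly Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

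\begin{document}
\maketitle

\begin{abstract}
A Dynamical Structure Function (DSF) describes a transfer function matrix
$L$ as a network, $L=(I-Q)^{-1}P$, where $Q$ has zero diagonal. We ask when
a DSF can itself be a stable left coprime factorization. Equivalently, we
ask when an unstable system can be assembled from stable nodes without
hidden unstable modes. We answer this question for all strictly proper
continuous--time systems, with $Q$ strictly proper and supported on a given
strongly connected graph, and with no sparsity constraint on $P$. The answer
depends on the {\em bottlenecks} of the graph, which are the nodes lying on
every cycle. With at most one bottleneck, two conditions at the unstable
poles are necessary and sufficient. They hold generically, and for a fixed
graph the order of $Q$ can be taken linear in the number of unstable poles.
With two or more bottlenecks, a parity interlacing condition on the pole
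directions appears. In that case we compute the least number of hidden
unstable modes, and we show that the order needed to avoid them is unbounded
already for systems of McMillan degree three.
\end{abstract}

\section{Introduction}

The implementation of a Linear Time--Invariant (LTI) system over a
prescribed graph has been studied in several forms. Lessard, Kristalny and
Rantzer \cite{LKR} showed that a sparse transfer function matrix (TFM) need
not have a stabilizable and detectable realization with the same sparsity.
Du and Li \cite{DuLi} have recently given necessary and sufficient
conditions for the existence of a state--space realization with a prescribed
pattern. A description in which the nodes exchange only their outputs is the
{\em Dynamical Structure Function} (DSF) of Gon\c{c}alves and Warnick
\cite{GW}. It writes the relation $Y=LU$ as $Y=QY+PU$, where $Q$ has zero
diagonal.

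Sab\u{a}u, Oar\u{a}, Warnick and Jadbabaie \cite{SOWJ} linked DSFs to coprime
factorizations. Their viable pairs $L=(\la I-W)^{-1}V$ are coprime, and $W$
and $V$ can be chosen stable. A DSF is obtained from such a pair by dividing
each row by its diagonal entry, a step which in general destroys coprimeness
\cite[Remark~IV.3]{SOWJ}. In the subsequent theory \cite{NRF,SRTR} the DSF
and the stable coprime factorization remain two objects with a common
sparsity pattern. In this paper we determine when they can be the same
object.

\subsection{An Introductory Example}

Consider the system
\begin{equation}\label{example}
L(\la)=\frac{1}{\la-1}\begin{bmatrix}1\\4\\1\end{bmatrix}
      +\frac{1}{\la-2}\begin{bmatrix}1\\-9\\2\end{bmatrix}.
\end{equation}
We look for a stable, strictly proper $Q$ such that $P=(I-Q)L$ is stable.
The unstable modes of the resulting network are the unstable zeros of
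$\det(I-Q)$, and we want no others than the poles $1$ and $2$.

On the ring $1\to2\to3\to1$ this is impossible. Stability of $P$ forces
$Q_{21}(1)=4$ and $Q_{21}(2)=-9$, so $Q_{21}$ vanishes at some
$\rho\in(1,2)$. Then $\det(I-Q)=1-Q_{21}Q_{32}Q_{13}$ equals $1$ both at
$\rho$ and at infinity. It vanishes at $2$, so it has at least two zeros in
$(\rho,\infty)$, counting multiplicities.

On the line $1\leftrightarrow2\leftrightarrow3$ it is possible. With
$z=1/(\la+1)$, take
\[
Q_{12}=z(5z-2),\quad Q_{32}=z(7z-3),\quad
Q_{21}=7z(13-36z^2),\quad Q_{23}=-5z(13-36z^2).
\]
Each residue in (\ref{example}) is annihilated by $I-Q$ at the corresponding
pole, and
\[
\det(I-Q)=(1-4z^2)(1-9z^2)=\frac{(\la-1)(\la-2)(\la+3)(\la+4)}{(\la+1)^4}.
\]
In the ring, three nodes lie on every cycle. In the line, only one does. We
will see that this count accounts for the difference.

\subsection{Motivation and Scope of Work}

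When $Q$ and $P$ are stable, every node is a stable filter of the signals it
receives, and it stays stable when it is disconnected from the network.
Coprimeness says that the loops create the unstable poles of $L$ and no
others. This is necessary if $L$ is a controller, because no outer feedback
loop can move a hidden mode. A stable viable pair (see also
\cite[Remark~3.16]{SRTR}) does not ensure stable nodes, since node $i$
contains the possibly unstable factor $(\la-W_{ii})^{-1}$.

The closest classical problem is strong stabilization. It was solved by the
parity interlacing property of Youla, Bongiorno and Lu \cite{YBL}, and the
order of a stable compensator is known to be unbounded \cite{SS}. For
decentralized controllers, \cite{UOO} gives a parity interlacing condition
which is necessary, and is sufficient under a connectivity assumption on the
plant. Those conditions involve blocking zeros. Ours involves the graph and
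the pole directions of $L$.

We work in continuous time, with one scalar output per node. The graph
constrains only $Q$, so every node may read every input. The main theorems
assume that the graph is strongly connected.

\subsection{Contribution}

Let $L$ be strictly proper, with $p$ outputs and $n$ unstable poles, and let
the graph be strongly connected. Call a node a {\em bottleneck} if it lies
on every cycle.

If there is at most one bottleneck, a stable coprime DSF exists exactly when
two conditions hold at the unstable poles. The links can then be taken of
order at most $4p^3(n+p)$ (Theorem~\ref{main1}). If there are two or more
bottlenecks, the intervals across which the pole directions change their
sign pattern on the bottlenecks act as blocking zeros. We obtain the exact
minimum number of hidden unstable modes (Theorem~\ref{main2}), and we show
that no order bound exists (Theorem~\ref{main3}). For the generic systems in
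which every output sees every unstable pole, we also settle existence on
arbitrary directed graphs (Corollary~\ref{anygraph}). To our knowledge the
question has not been posed before, even for the complete graph.

The main tool is a local--to--global theorem for the polynomial equation
$\det(I-Q)=\varphi$ (Theorem~\ref{lift}). Its proof fixes all rows of $Q$
but one, away from a set of codimension two, and solves a linear equation
for the last row. This is an elementary form of the fibration method of
arithmetic geometry \cite{CTH}. The role of the graph condition is to
provide a row for which the method works.

\subsection{Outline of the Paper}

Section~\ref{sec2} defines stable DSFs and their hidden modes.
Section~\ref{sec3} studies $\det(I-Q)$ as a polynomial in the links.
Section~\ref{sec4} states the main results, and Section~\ref{sec5}
concludes. Appendix~A lists the classical results that we use, and
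Appendix~B contains the longer proofs.

\section{Stable Dynamical Structure Functions}\label{sec2}

Let $\Cp$ be the closed right half--plane. Poles and zeros in $\Cp$ are
called {\em unstable} and are counted with multiplicity. Let $\St$ be the
ring of proper real--rational functions without unstable poles. A TFM is
{\em stable} if its entries are in $\St$. A {\em unit} of $\St$ is an
element without zeros in $\Cp\cup\{\infty\}$.

\begin{assumption}\label{standing}
Throughout, $L$ is a strictly proper real--rational $p\times m$ TFM with
$p\ge2$. Its unstable poles, in the sense of McMillan, are
$\sigma_1,\dots,\sigma_n$, with $n\ge1$.
\end{assumption}

For a stable $L$ one may simply take $Q=O$. Given $\alpha>0$, we put
\begin{equation}\label{chi}
z\overset{def}{=}\frac1{\la+\alpha},\qquad
\chi\overset{def}{=}\prod_{i=1}^n\frac{\la-\sigma_i}{\la+\alpha}
=\prod_{i=1}^n\big(1-(\sigma_i+\alpha)z\big).
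\end{equation}
Thus $\chi\in\R[z]\subset\St$, and $z\St$ is the set of strictly proper
elements of $\St$.

Let $\G$ be a directed graph on $\{1,\dots,p\}$ without self--loops. Write
$\Nb_i=\{j: j\to i\}$ and $\Nb_i^+=\Nb_i\cup\{i\}$. A matrix $Q$ is
{\em supported on} $\G$ if $Q_{ij}=0$ whenever $j\notin\Nb_i$.

\begin{defn}
A {\em stable DSF} of $L$ on $\G$ is a pair $(Q,P)$ of stable, strictly
proper TFMs such that $Q$ is supported on $\G$ and $L=(I-Q)^{-1}P$. It is
{\em coprime} if $I-Q$ and $P$ are left coprime over $\St$.
\end{defn}

Since $P=(I-Q)L$, we often refer to $Q$ alone. Fix a stable left coprime
factorization $L=M^{-1}N$. By Proposition~\ref{facts}, every stable DSF
satisfies
\begin{equation}\label{Theta}
\begin{bmatrix}I-Q&P\end{bmatrix}=\Theta\begin{bmatrix}M&N\end{bmatrix}
\end{equation}
with $\Theta$ stable, and $\det(I-Q)/\chi$ is a unit multiple of
$\det\Theta$. We call the unstable zeros of $\det(I-Q)/\chi$ the
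{\em hidden unstable modes}. The DSF is coprime if and only if there are
none.

\begin{rem}
Give each row of $[\,Q\;\;P\,]$ a minimal realization and connect these $p$
stable nodes. The characteristic polynomial of the network is $\det(I-Q)$
times the product of those of the nodes. The network therefore has $n$
unstable eigenvalues, plus one for each hidden unstable mode.
\end{rem}

For a set $J$ of nodes, let $L_J$ consist of the rows of $L$ indexed by $J$.
Let $\nu(J)$ be its number of unstable poles, with $\nu(\emptyset)=0$. Take
a stable left coprime factorization of $L_J$ and pad its denominator with
zero columns outside $J$. We denote the factors by $M_J$ and $N_J$, so that
$M_JL=N_J$.

\begin{prop}\label{exist}
For any $\G$, a stable DSF of $L$ on $\G$ exists if and only if
\begin{equation}\label{C1}
\nu(\Nb_i^+)=\nu(\Nb_i)\quad\text{for every node } i.
\end{equation}
More precisely, the $i$-th equality decides whether the $i$-th row exists.
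\end{prop}
\begin{proof} See Appendix~B. \end{proof}

In words, a stable node can only display unstable modes that it receives
from its neighbors.

\section{The Network Determinant}\label{sec3}

In this section $\G$ is strongly connected, and cycles are directed and
simple. Let $X$ be the matrix supported on $\G$ with one indeterminate $X_e$
for each edge $e$, and let
\[
f(X)\overset{def}{=}\det(I-X).
\]
The polynomial $f$ is affine in each row of $X$. It involves every $X_e$,
since every edge lies on a cycle. We write $\partial_ef$ for
$\partial f/\partial X_e$.

\begin{defn}
A {\em bottleneck} of $\G$ is a node that lies on every cycle.
\end{defn}

Choose a node for which the set of cycles passing through it is maximal
under inclusion. Let $D$ be the set of nodes that lie on all these cycles.
If $\G$ has a bottleneck, then $D$ is the set of bottlenecks. In all cases,
$\G$ is a ring of segments joined at the nodes of $D$.

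\begin{lem}\label{ring}
One can write $D=\{b_1,\dots,b_k\}$, with $b_{k+1}=b_1$, and split the other
nodes into disjoint, possibly empty sets $S_1,\dots,S_k$, so that:

\noindent{\bf i)} every edge goes from $\{b_l\}\cup S_l$ to
$S_l\cup\{b_{l+1}\}$ for some $l$;

\noindent{\bf ii)} no node of $S_l$ lies on all walks of positive length
from $b_l$ to $b_{l+1}$ with interior in $S_l$.
\end{lem}
\begin{proof} See Appendix~B. \end{proof}

For each segment put $\delta_l=\det(I-X_{S_lS_l})$. This equals $1$ if $S_l$
contains no cycle and is nonconstant otherwise. Define
\[
w_{l,b_l}=\delta_l,\qquad
(w_{l,j})_{j\in S_l}=\operatorname{adj}(I-X_{S_lS_l})\,X_{S_lb_l},\qquad
\pi_l=\sum_{j\in\Nb_{b_{l+1}}}X_{b_{l+1}j}\,w_{l,j}.
\]
The polynomials $\delta_l$ and $w_{l,j}$ involve only the rows in $S_l$. The
ratio $\pi_l/\delta_l$ is the gain of the segment from $b_l$ to $b_{l+1}$.
Taking the Schur complement on $D$ leaves a ring with these gains, so
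\begin{equation}\label{fring}
f=\delta_1\cdots\delta_k-\pi_1\cdots\pi_k.
\end{equation}

\begin{lem}\label{irred}
The polynomial $f$ is irreducible over $\C$. For each $l$, the polynomials
$w_{l,j}$, $j\in\Nb_{b_{l+1}}$, have no common nonconstant factor.
\end{lem}
\begin{proof} See Appendix~B. \end{proof}

The first statement is a variant of the classical irreducibility of generic
determinants, due to Frobenius. Below, $\ord_\zeta$ denotes the order of
vanishing at $z=\zeta$.

\begin{theorem}\label{lift}
Let $\G$ be strongly connected with at most one bottleneck. Let
$\varphi,\mu\in\R[z]$, with $\mu$ nonconstant. Suppose that for every
complex root $\zeta$ of $\mu$ we are given a matrix $Q_\zeta$ of power
series in $z-\zeta$, supported on $\G$, such that
\begin{equation}\label{hensel}
f(Q_\zeta)=\varphi,\qquad
\min_e\ \ord_\zeta\partial_ef(Q_\zeta)\le\ord_\zeta\mu .
\end{equation}
Suppose also that $Q_{\bar\zeta}$ and $Q_\zeta$ have conjugate coefficients.
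Then there is a matrix $Q$ over $\R[z]$, supported on $\G$, such that
$f(Q)=\varphi$ and $\ord_\zeta(Q-Q_\zeta)\ge\ord_\zeta\mu$ at every root
$\zeta$ of $\mu$. Its entries have degree at most
$\max\{4p^3\deg\mu,\ \deg\varphi\}$.
\end{theorem}
\begin{proof} See Appendix~B. \end{proof}

\section{Main Results}\label{sec4}

\subsection{Coprimeness with at Most One Bottleneck}

Let $\mathcal K_i(\sigma)$ be the complex row space of
$[\,M_{\Nb_i^+}(\sigma)\;\;N_{\Nb_i^+}(\sigma)\,]$. By
Proposition~\ref{facts}, it contains the value at $\sigma$ of the $i$-th row
of $[\,I-Q\;\;P\,]$, for every stable DSF on $\G$. For a coprime DSF these
$p$ rows are independent. Hence it is necessary that
\begin{equation}\label{C2}
\dim\sum_{i\in J}\mathcal K_i(\sigma)\ge|J|
\quad\text{for every unstable pole $\sigma$ and every set $J$ of nodes.}
\end{equation}

\begin{theorem}\label{main1}
Let $\G$ be strongly connected with at most one bottleneck. Then $L$ has a
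stable coprime DSF on $\G$ if and only if (\ref{C1}) and (\ref{C2}) hold. In
that case, for every
\begin{equation}\label{alpha}
\alpha>\frac{\max_i|\sigma_i|}{1-\cos(2\pi/p)},
\end{equation}
the entries of $Q$ can be chosen as polynomials in $1/(\la+\alpha)$ of
degree at most $4p^3(n+p)$.
\end{theorem}
\begin{proof} See Appendix~B. \end{proof}

Since $\det(I-Q)$ has $n$ unstable zeros, $Q$ has McMillan degree at least
$n$. Linear growth in $n$ is therefore optimal. We do not claim that the
dependence on $p$ is.

\begin{cor}
If $p\ge3$, then $L$ has a stable coprime DSF on the complete graph if and
only if deleting any one output leaves the number of unstable poles
unchanged.
\end{cor}
\begin{proof}
There is no bottleneck, and every $\mathcal K_i(\sigma)$ has dimension $p$.
Only (\ref{C1}) remains.
\end{proof}

\begin{rem}
In general (\ref{C2}) does not follow from (\ref{C1}). Take the edges
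$1\leftrightarrow2$, $3\leftrightarrow4$, $2\to5\to3$ and $4\to6\to1$, and
$L=[\,1\;1\;1\;1\;0\;0\,]^T/(\la-1)$. Stable DSFs exist. In each of them, at
$\la=1$, both short loops have gain $1$ and $Q_{52}=Q_{64}=0$. Then
$[\,I-Q(1)\;\;P(1)\,]$ has dependent rows, because $\det(I-Q)$ has a
multiple zero at $1$. By Theorem~\ref{main1}, (\ref{C2}) fails.
\end{rem}

\subsection{Connections with the Parity Interlacing Property \cite{YBL}}

Now let $\G$ be strongly connected with bottlenecks $b_1,\dots,b_k$, where
$k\ge2$, and assume (\ref{C1}). At an unstable pole $\sigma$, let
$v(\sigma)$ be a nonzero column of the leading Laurent coefficient of $L$.
The proof of the next theorem shows that $v(\sigma)$ is unique up to a
scalar and has nonzero entries at all bottlenecks.

\begin{defn}
An open interval $(\sigma',\sigma)$ between two consecutive distinct real
unstable poles is a {\em reversal} if the sign patterns of $v(\sigma)$ and
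$v(\sigma')$ on the bottlenecks are neither equal nor opposite. List the
reversals from right to left. Let $n_j$ be the number of real poles of $L$
to the right of the $j$-th reversal, with multiplicity, and let $n_0=0$. We
define
\[
\eta(L,\G)\overset{def}{=}\#\{\,j\ge1:\ n_j-n_{j-1}\text{ is odd}\,\}.
\]
\end{defn}

\begin{theorem}\label{main2}
Let $\G$ be strongly connected with at least two bottlenecks, and let
(\ref{C1}) hold. Then the least number of hidden unstable modes of a stable
DSF of $L$ on $\G$ is $\eta(L,\G)$. In particular, a stable coprime DSF
exists if and only if every reversal has an even number of real poles to its
right.
\end{theorem}
\begin{proof} See Appendix~B. \end{proof}

The number $\eta$ can be as large as $n-1$. This happens when all unstable
poles are real and simple and every interval between them is a reversal.

\subsection{A Lower Bound on the Order}

Even when there is no parity obstruction, the links may have to be of
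arbitrarily high order.

\begin{theorem}\label{main3}
Let $\G$ be strongly connected with at least two bottlenecks, let $T>0$, and
write $t=\la-1$. Let $L$ be the column whose entry at $b_2$ is
$(1+Tt+T^2t^2/2)/t^3$ and whose other entries are $1/t^3$. Then $L$ has
McMillan degree three and has a stable coprime DSF on $\G$. In every such
DSF, the McMillan degree of $Q$ is at least $\sqrt{T/2}$.
\end{theorem}
\begin{proof} See Appendix~B. \end{proof}

\subsection{Conditions on the Graph for Generic Systems}

Call $L$ {\em fully visible} if $\nu(\{i\})=n$ for every $i$. This property
is generic. It holds whenever a minimal realization $(A,B,C)$ has simple
eigenvalues and no row of $C$ annihilates an eigenvector of $A$.

\begin{cor}\label{dichotomy}
For a strongly connected $\G$, the following are equivalent:

\noindent{\bf i)} $\G$ has at most one bottleneck;

\noindent{\bf ii)} every fully visible $L$ has a stable coprime DSF on $\G$;

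\noindent{\bf iii)} among the systems $L$ having a stable coprime DSF on
$\G$, the least McMillan degree of $Q$ is bounded by a function of the
McMillan degree of $L$.
\end{cor}
\begin{proof} See Appendix~B. \end{proof}

A {\em source component} of a graph is a strongly connected component that
no edge enters from outside.

\begin{cor}\label{anygraph}
Let $L$ be fully visible and let $\G$ be arbitrary. Then $L$ has a stable
coprime DSF on $\G$ if and only if all of the following hold:

\noindent{\bf i)} $\G$ has exactly one source component $\G_0$;

\noindent{\bf ii)} the node set $J$ of $\G_0$ has at least two elements;

\noindent{\bf iii)} $\G_0$ has at most one bottleneck, or
$\eta(L_J,\G_0)=0$.
\end{cor}
\begin{proof} See Appendix~B. \end{proof}

\begin{rem}
An unstable, strictly proper stabilizing controller becomes fully visible
after an arbitrarily small perturbation of a minimal realization, and it
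remains stabilizing. Up to such a perturbation, it can thus be implemented
with stable nodes on any strongly connected graph with at most one
bottleneck, provided every node may read all measurements. The plant need
not be strongly stabilizable.
\end{rem}

\section{Conclusions}\label{sec5}

We have characterized the strictly proper continuous--time systems that have
a stable coprime DSF on a given strongly connected graph, with $P$
unconstrained. With at most one bottleneck, the problem is decided
separately at each unstable pole and has solutions of bounded order. A
second bottleneck brings in two familiar features of strong stabilization,
namely parity interlacing and unbounded order. We have not treated sparsity
constraints on $P$. On graphs that are not strongly connected, we have
decided coprimeness only for fully visible systems.

\section*{Appendix A}

\begin{propA}[{\cite[Chs.~2 and 4]{Vid}, \cite[Sec.~6.5]{Kai}}]\label{facts}
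The ring $\St$ is a principal ideal domain. Every proper TFM $L$ has a
stable left coprime factorization $M^{-1}N$, and the following hold.

\noindent{\bf i)} Left coprimeness is equivalent to $[\,M\;\;N\,]$ having
full row rank on $\Cp\cup\{\infty\}$.

\noindent{\bf ii)} $\det M$ is a unit multiple of the function $\chi$ of
(\ref{chi}). In particular, $\chi L$ is stable.

\noindent{\bf iii)} For a stable row $x$, the row $xL$ is stable if and only
if $x=tM$ for a stable row $t$.

\noindent{\bf iv)} The pole polynomial of a proper TFM is the least common
denominator of its minors, and its degree is the McMillan degree. In
particular, $\nu$ is monotone.
\end{propA}

\begin{propA}[{\cite{YBL}, \cite[Secs.~2.3 and 3.2]{Vid}}]\label{unit}
Let $a,b\in\St$ be coprime, with $b\neq0$. If $a$ is positive at every zero
of $b$ in $[0,\infty]$, then there is a unit $u$ with $u\equiv a\pmod b$.
\end{propA}

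\begin{propA}[\cite{Rado}]\label{rado}
Subspaces $\mathcal K_1,\dots,\mathcal K_p$ of a finite--dimensional space
contain linearly independent vectors $x_i\in\mathcal K_i$ if and only if
$\dim\sum_{i\in J}\mathcal K_i\ge|J|$ for all $J$.
\end{propA}

\begin{propA}[{\cite[Ch.~2]{Duren}}]\label{star}
Let $\psi$ be analytic in a disc centered at $0$, with $\psi(0)=0$ and
$\psi'(0)\ne0$. If $\operatorname{Re}\big(t\psi'(t)/\psi(t)\big)>0$ in the
disc, then $\psi$ is injective there.
\end{propA}

\section*{Appendix B}

The word {\em generic} means outside a proper algebraic subset. We will use
the following standard observation several times.

\begin{lemB}\label{avoid}
Let finitely many polynomials $g_j\in\R[y_1,\dots,y_r]$, not all zero, have
no common nonconstant factor. Let $y^0\in\R[z]^r$ and $0\ne\mu\in\R[z]$. For
generic $c\in\R^r$, every common complex root of the polynomials
$g_j(y^0+\mu c)$ is a root of $\mu$.
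\end{lemB}
\begin{proof}
The common zero set $Z\subset\C^r$ of the $g_j$ is empty or has dimension at
most $r-2$. A vector $c$ for which the conclusion fails has the form
$(y-y^0(\zeta))/\mu(\zeta)$, with $y\in Z$ and $\zeta\in\C$. Such vectors
lie in an algebraic set of dimension at most $r-1$, which cannot contain
$\R^r$.
\end{proof}

\medskip
\noindent{\bf Proof of Proposition~\ref{exist}.}
Let $\Gamma_J$ be the module of stable rows $x$, supported in $J$, for which
$xL$ is stable. The rows of $M_J$ form a basis of $\Gamma_J$. The map
$x\mapsto x_i$ on $\Gamma_{\Nb_i^+}$ has kernel $\Gamma_{\Nb_i}$. Its image
is an ideal $a\St$, which contains $\chi$.

Hence the rows of $M_{\Nb_i}$, together with one row whose $i$-th entry is
$a$, form a basis of $\Gamma_{\Nb_i^+}$. Restricted to the columns
$\Nb_i^+$, this basis is block triangular. Comparing its determinant with
that of the basis $M_{\Nb_i^+}$, we see that $a$ has
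$\nu(\Nb_i^+)-\nu(\Nb_i)$ unstable zeros. Also $a(\infty)\neq0$, because $a$
divides $\chi$. So the $i$-th equality in (\ref{C1}) holds if and only if
$a$ is a unit.

This in turn means that $L_i-qL$ is stable for some stable row $q$ supported
in $\Nb_i$. Replacing $q$ by $(1-\chi)q$ makes it strictly proper and keeps
$L_i-qL$ stable. \hfill$\square$

\medskip
\noindent{\bf Proof of Lemma~\ref{ring}.}
By maximality, all nodes of $D$ lie on the same cycles. A closed walk
through a node contains a cycle through that node. Therefore a closed walk
that meets $D$ visits all of $D$.

For $b,b'\in D$, possibly equal, draw an auxiliary arc $b\to b'$ if some
walk of positive length goes from $b$ to $b'$ with no interior node in $D$.
The auxiliary graph is strongly connected, and each of its cycles visits all
of $D$. It is thus a single cycle $b_1\to\dots\to b_k\to b_1$, since any
further arc would produce a shorter one.

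Let $S_l$ be the set of nodes outside $D$ that can be reached from $b_l$ by
a walk with no interior node in $D$. These sets cover the complement of $D$.
A walk starting in $S_l$ can first meet $D$ only at $b_{l+1}$, so the sets
are disjoint and {\bf i)} holds. A node violating {\bf ii)} would lie on
every cycle that meets $D$, and would then belong to $D$. \hfill$\square$

\medskip
\noindent{\bf Proof of Lemma~\ref{irred}.}
Suppose $f=f_1f_2$. Since $f$ has degree one in each row, each row occurs in
exactly one factor. Setting the variables outside a cycle to zero turns $f$
into the irreducible polynomial $1-\prod X_e$, with the product taken over
the cycle. So the rows of all nodes of a cycle occur in the same factor. By
strong connectivity all rows do, and the other factor is constant.

Fix $l$, and let $r$ be the number of variables in the rows $S_l$. Consider
a point of $\C^r$ where $\delta_l\ne0$ and $w_{l,j}=0$ for all
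$j\in\Nb_{b_{l+1}}$. The numbers $\xi_j=w_{l,j}/\delta_l$ satisfy
\begin{equation}\label{flow}
\xi_{b_l}=1,\qquad \xi_i=\sum_{j\in\Nb_i}X_{ij}\xi_j\quad(i\in S_l).
\end{equation}
Let $J\subset\{b_l\}\cup S_l$ be the support of $\xi$. Let $J'$ be the set
of nodes in $S_l\setminus J$ that receive an edge from $J$. The set $J$
contains $b_l$ and is disjoint from $\Nb_{b_{l+1}}$. Hence every walk as in
Lemma~\ref{ring}~{\bf ii)} meets $J'$, and $|J'|\ge2$.

For fixed $J$, the vector $\xi$ has $|J|-1$ free coordinates. For fixed
$\xi$, the equations (\ref{flow}) impose a nontrivial affine condition on
each of $|J|-1+|J'|$ different rows. The points under consideration thus
form a set of dimension at most $r-2$.

It follows that an irreducible common factor of the $w_{l,j}$,
$j\in\Nb_{b_{l+1}}$, must divide $\delta_l$. It also divides $\pi_l$, and
hence $f$, by (\ref{fring}). This is impossible, because it does not involve
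row $b_{l+1}$, whereas the irreducible polynomial $f$ does. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{lift}.}
In part {\bf I)} we select the row to be solved for, and in part {\bf II)}
we adjust the local solutions. Part {\bf III)} fixes the other rows, and
part {\bf IV)} solves for the selected one.

\smallskip
\noindent{\bf I)} {\em Choice of a row.}
If $k\ge2$, then $D$ does not consist of bottlenecks, so some cycle avoids
$D$ and lies in one of the sets $S_l$. In that case, renumber cyclically so
that $\delta_k$ is nonconstant. This is the only use of the hypothesis on
bottlenecks.

Denote by $q$ the variables of row $b_1$, by $y$ those of the rows $S_k$,
and by $x$ the remaining ones. Then (\ref{fring}) reads
\begin{equation}\label{split}
f=\hat\delta(x)\,\delta(y)-\hat\pi(x)\sum_{j\in\Nb_{b_1}}q_j\,w_j(y),
\end{equation}
where $\hat\delta=\prod_{l<k}\delta_l$, $\hat\pi=\prod_{l<k}\pi_l$,
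$\delta=\delta_k$ and $w_j=w_{k,j}$. For $k=1$ we have
$\hat\delta=\hat\pi=1$. By Lemma~\ref{irred}, the $w_j$ have no common
factor. Neither do $\hat\delta$ and $\hat\pi$, since $f$ is irreducible.

We claim that $f-c$ is irreducible for every $c\in\C$. Otherwise it has an
irreducible factor that does not involve $q$. This factor divides every
$\hat\pi w_j$, hence $\hat\pi$. So $k\geq2$ and the factor involves only
$x$. It also divides $\hat\delta(x)\delta(y)-c$. Since $\delta$ is
nonconstant, it divides $\hat\delta$, which is a contradiction.

\smallskip
\noindent{\bf II)} {\em Adjustment of the local solutions.}
Fix $j_0\in\Nb_{b_1}$ and put
$h=\hat\pi w_{j_0}=-\partial f/\partial q_{j_0}$. Let $\zeta$ be a root of
$\mu$ of multiplicity $s$. We construct a power series solution
$\widetilde Q_\zeta$ of $f=\varphi$ with
\begin{equation}\label{adjust}
\ord_\zeta(\widetilde Q_\zeta-Q_\zeta)\ge s,\qquad
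\ord_\zeta h(\widetilde Q_\zeta)\le(4p-4)s .
\end{equation}

Let $e$ attain the minimum in (\ref{hensel}), and write $f=A+X_eB$, with $A$
and $B$ free of $X_e$. Add $(z-\zeta)^{2s}c$ to the vector of the other edge
entries of $Q_\zeta$, where $c$ is a constant real vector. The order of $B$,
which is at most $s$, does not change. The order of $f-\varphi$ is at least
$2s$. We can therefore restore $f=\varphi$ by changing the entry $e$ by a
power series of order at least $s$. This defines $\widetilde Q_\zeta$.

It remains to choose $c$. The polynomial
\[
R=Bh-(\partial_eh)(f-\varphi)
\]
is free of $X_e$ and has total degree at most $2p-2$ in $X$. It does not
vanish identically at $z=\zeta$. If it did, the irreducible polynomial
$f-\varphi(\zeta)$, which involves all the variables, would divide $B$ or
$h$. But these are nonzero and each omits a variable.

The Taylor expansion of $R$ about $Q_\zeta$ gives
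\[
R(\widetilde Q_\zeta)=\sum_{|a|\le2p-2}r_a\,(z-\zeta)^{2s|a|}\,c^a ,
\]
where the $r_a$ are power series and $r_a(\zeta)\ne0$ for some multi--index
$a$. For this $a$, the coefficient of $(z-\zeta)^{2s|a|}$ in the sum is a
polynomial in $c$ in which the monomial $c^a$ occurs. For generic real $c$
we thus have $\ord_\zeta R(\widetilde Q_\zeta)\le(4p-4)s$. Since $R=Bh$ at
$\widetilde Q_\zeta$, (\ref{adjust}) follows. We make conjugate choices at
conjugate roots.

Put $\mu_1=\mu^{4p}$. Hermite interpolation gives real polynomial vectors
$x^0,y^0,q^0$, of degree less than $\deg\mu_1$, that agree with each
$\widetilde Q_\zeta$ modulo $(z-\zeta)^{4ps}$. Every polynomial triple
congruent to $(x^0,y^0,q^0)$ modulo $\mu_1$ satisfies
\begin{equation}\label{kept}
f\equiv\varphi\pmod{\mu_1},\qquad
\ord_\zeta h\le(4p-4)\ord_\zeta\mu\quad\text{whenever }\mu(\zeta)=0 .
\end{equation}

\smallskip
\noindent{\bf III)} {\em Choice of $x$ and $y$.}
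By Lemma~\ref{avoid}, choose $x=x^0+\mu_1c$ so that all common roots of
$\hat\delta(x)$ and $\hat\pi(x)$ are roots of $\mu$. By (\ref{kept}),
$\hat\pi(x)\neq0$. Let $\beta$ be the largest monic divisor of $\hat\pi(x)$
that is coprime to $\mu$. Then $\deg\beta\le(p-1)\deg\mu_1$.

Let $\zeta$ be a root of $\beta$. Then $k\ge2$ and
$\hat\delta(x(\zeta))\ne0$. Write $\delta=A'+y_1B'$, where $y_1$ is a
variable occurring in $\delta$ and $A',B'$ are free of it. The formula
\begin{equation}\label{y1}
y_1=\big(\varphi/\hat\delta(x)-A'\big)/B',
\end{equation}
evaluated at $z=\zeta$, parameterizes a set of codimension one by the other
coordinates of $y$. The common zeros of the $w_j$ have codimension at least
two. So for generic real constant values of the other coordinates,
(\ref{y1}) defines a power series vector $y_\zeta$ such that
$\hat\delta(x)\delta(y_\zeta)=\varphi$ and some $w_j(y_\zeta)$ is nonzero at
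$\zeta$. We use the same constants at $\bar\zeta$.

Let $y^1$ be the real polynomial vector of degree less than
$\deg(\mu_1\beta)$ that agrees with $y^0$ modulo $\mu_1$ and with each
$y_\zeta$ to order $\ord_\zeta\beta$. By Lemma~\ref{avoid}, choose
$y=y^1+\mu_1\beta c$ so that all common roots of the $w_j(y)$ are roots of
$\mu_1\beta$. By construction, none of them is a root of $\beta$. All
entries of $x$, $y$ and $q^0$ have degree at most
$\Delta=p\deg\mu_1=4p^2\deg\mu$.

\smallskip
\noindent{\bf IV)} {\em Choice of $q$.}
Put $h_j=\hat\pi(x)w_j(y)$ and $\varepsilon=f(x,y,q^0)-\varphi$. By part
{\bf III)} and (\ref{kept}), the greatest common divisor of the $h_j$
divides $\mu^{4p-4}\beta$. On the other hand, $\mu_1$ divides $\varepsilon$
by (\ref{kept}). So does $\beta$, by (\ref{split}), because
$\hat\pi(x)\equiv0$ and $\hat\delta(x)\delta(y)\equiv\varphi$ modulo
$\beta$. Hence there are $u_j\in\R[z]$ with
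\[
\sum_ju_jh_j=\varepsilon/\mu .
\]
Put $q_j=q_j^0+\mu u_j$. Then $f(x,y,q)=\varphi$, and $(x,y,q)$ is congruent
to $(x^0,y^0,q^0)$ modulo $\mu$. By (\ref{adjust}), this gives the required
agreement with each $Q_\zeta$.

Finally, let $h_{j_1}$ have the largest degree among the $h_j$. This degree
is at most $(p-1)\Delta$. We may reduce the $u_j$, $j\ne j_1$, modulo
$h_{j_1}$ and absorb the change in $u_{j_1}$. All the $u_j$ then have degree
at most $\max\{(p-1)\Delta,\ \deg(\varepsilon/\mu)\}$. Since
$\deg\varepsilon\le\max\{p\Delta,\deg\varphi\}$, we get
$\deg q_j\le\max\{p\Delta,\deg\varphi\}$. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{main1}.}
Necessity has already been shown. Assume (\ref{C1}), (\ref{C2}) and
(\ref{alpha}). We apply Theorem~\ref{lift} with
\[
\mu=z^p\chi,\qquad
\varphi=\prod_{i=1}^n\big(1-(\sigma_i+\alpha)^pz^p\big).
\]
This choice of $\varphi$ is the scattered look--ahead device from digital
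filtering \cite{PM}. It gives $\varphi\equiv1\pmod{z^p}$. The zeros of
$\varphi/\chi$ are the points $\la=\omega(\sigma_i+\alpha)-\alpha$, where
$\omega^p=1$ and $\omega\ne1$. By (\ref{alpha}) they have negative real
parts, so $\varphi/\chi$ is a unit.

\smallskip
\noindent{\bf I)} {\em A local solution at $z=0$.}
Take a cycle, of length $\ell\le p$. Give one of its edges, $e$, the value
$(1-\varphi)/z^{\ell-1}$, and give its other edges the value $z$. Set all
remaining entries to zero. This matrix $Q_0$ vanishes at $z=0$. It satisfies
$f(Q_0)=\varphi$ and $\partial_ef(Q_0)=-z^{\ell-1}$, so (\ref{hensel})
holds.

\smallskip
\noindent{\bf II)} {\em A local solution at an unstable pole $\sigma$.}
By Proposition~\ref{exist} there is a stable DSF $Q^0$. Let $Q(t)$ have the
rows $Q^0_i-z\,t_iM_{\Nb_i}$, where $t_i$ is a row of $|\Nb_i|\geq1$
parameters. The $i$-th row of the corresponding matrix $\Theta(t)$ in
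(\ref{Theta}) is affine in $t_i$, with coefficients in $\St$. Hence
$F=f(Q(t))/\chi$ is a polynomial in $t$ over $\St$, affine in each $t_i$. We
claim that at $\la=\sigma$ it is a nonconstant polynomial in $t$.

Evaluate at $\sigma$ and let $t$ range over complex values. The $i$-th row
of $[\,I-Q\;\;P\,]$ ranges over an affine space of dimension $|\Nb_i|$,
whose elements have $i$-th entry $1$. This affine space spans
$\mathcal K_i(\sigma)$, which has dimension $|\Nb_i|+1$. By (\ref{C2}),
Proposition~\ref{rado} and the multilinearity of the determinant, some value
of $t$ gives an invertible matrix $\Theta_0=\Theta(t)(\sigma)$.

Each row of $\Theta_0$ can be moved in some nonzero direction by varying its
parameters. Let $H$ have these directions as rows. If $F$ were constant at
$\sigma$, we would have
$\det\big(I+\operatorname{diag}(c)H\Theta_0^{-1}\big)=1$ for all
$c\in\C^p$. All principal minors of $H\Theta_0^{-1}$ would then vanish. But
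this matrix has no zero row, so its graph contains a cycle, possibly a loop.
A shortest cycle has no chords and gives a nonzero principal minor. This
proves the claim.

We can therefore write $F=F_0+t_*F_1$ for one scalar parameter $t_*$, and
fix the other parameters at real values for which $F_1(\sigma)\ne0$. Put
$t_*=(\varphi/\chi-F_0)/F_1$, which is regular at $\sigma$. Let $Q_\zeta$ be
the expansion of the resulting matrix at $\zeta=z(\sigma)$. Then
$f(Q_\zeta)=\varphi$, and $(I-Q_\zeta)L$ is regular at $\sigma$. By the
chain rule, $\chi F_1$ is a combination of the $\partial_ef(Q_\zeta)$ with
coefficients regular at $\sigma$. This gives (\ref{hensel}). We use the same
real parameters at $\bar\sigma$.

\smallskip
\noindent{\bf III)} {\em The global solution.}
Theorem~\ref{lift} gives a polynomial matrix $Q$, supported on $\G$, with
$\det(I-Q)=\varphi$. Since $\deg\mu=n+p$ and $\deg\varphi=np$, its degree is
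at most $4p^3(n+p)$. It is stable, and it is strictly proper because it
vanishes at $z=0$. At each unstable pole,
\[
(I-Q)L=(I-Q_\zeta)L-\frac{Q-Q_\zeta}{\chi}\,(\chi L)
\]
is regular. So $Q$ is a stable DSF. It is coprime because $\varphi/\chi$ is
a unit. \hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{main2}.}
Here $D$ is the set of bottlenecks. Thus all $\delta_l$ equal $1$, and
$f=1-\pi_1\cdots\pi_k$.

\smallskip
\noindent{\bf I)} {\em Pole directions.}
Let $Q$ be any stable DSF, and evaluate $w_{l,j}$ and $\pi_l$ at $Q$.
Multiply the rows $S_l$ of $(I-Q)L=P$ by the stable matrix
$(I-Q_{S_lS_l})^{-1}$. This shows that $L_j-w_{l,j}L_{b_l}$ is stable for
$j\in S_l$. Given this, stability of row $b_{l+1}$ of $(I-Q)L$ is equivalent
to
\begin{equation}\label{segment}
L_{b_{l+1}}-\pi_lL_{b_l}\ \text{ being stable.}
\end{equation}
Consequently $L-vL_{b_1}$ is stable for a stable column $v$ with
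$v_{b_l}=\pi_1\cdots\pi_{l-1}$. So at each unstable pole $\sigma$, the
leading Laurent coefficient of $L$ has its column space spanned by
$v(\sigma)$. Since $\chi$ divides $f$, we have
\begin{equation}\label{prod}
\pi_1\cdots\pi_k\equiv1\pmod\chi ,
\end{equation}
and no $\pi_l(\sigma)$ is zero. An interval between consecutive real
unstable poles is thus a reversal exactly when some $\pi_l$ with $l<k$ has
opposite signs at its ends.

\smallskip
\noindent{\bf II)} {\em Lower bound.}
The $j$-th reversal contains a zero of some $\pi_l$. At that point $f=1$, so
$f/\chi$ has the sign of $\chi$, which is $(-1)^{n_j}$. At infinity
$f/\chi=1$. Hence $f/\chi$ has at least $\eta(L,\G)$ zeros in $(0,\infty)$.

\smallskip
\noindent{\bf III)} {\em Assignment of the segment gains.}
Start from any stable DSF. Adding elements of $z\chi\St$ to its edge entries
gives another one, so we may take the entries in $\R[z]$. Apply
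Lemmas~\ref{irred} and~\ref{avoid} to the rows $S_l$, with $\mu=z\chi$. All
common roots of the $w_{l,j}$, $j\in\Nb_{b_{l+1}}$, are then roots of
$z\chi$. By (\ref{prod}), none is a root of $\chi$. So there is an $r\ge1$
such that, for every $l$, some polynomial combination of these $w_{l,j}$
equals $z^{r-1}$.

Fix the rows in $S_1,\dots,S_k$, and denote the present segment gains by
$\pi_l^0$. For any $\gamma_l\in z^r\St$, we can choose a stable, strictly
proper row $b_{l+1}$ that gives $\pi_l=\gamma_l$. If
$\gamma_l\equiv\pi_l^0\pmod\chi$ for all $l$, then (\ref{segment}) still
holds, and the result is a stable DSF.

\smallskip
\noindent{\bf IV)} {\em Upper bound.}
Pick a point $\rho_j$ in the $j$-th reversal, and let $\rho_0=\infty$. For
$l<k$, let $s_l$ be the product of the factors $(\la-\rho_j)z$ over the
reversals at whose ends $\pi_l^0$ has opposite signs. After changing the
sign of $s_l$ if needed, $s_l\pi_l^0$ is positive at every real unstable
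pole. Both $z^rs_l$ and $\pi_l^0$ are invertible modulo $\chi$.
Proposition~\ref{unit} therefore gives a unit $u_l$ with
\[
\gamma_l\overset{def}{=}z^rs_lu_l\equiv\pi_l^0\pmod\chi,\qquad l<k .
\]

For each $j$ with $n_j-n_{j-1}$ odd, pick $\rho'_j\in(\rho_j,\rho_{j-1})$.
Let $\kappa$ be the product of the $\eta(L,\G)$ factors $(\la-\rho_j')z$.
Then $\chi\kappa$ is positive at every $\rho_j$, including $\rho_0$. These
points are the only zeros of $z^r\gamma_1\cdots\gamma_{k-1}$ in
$\Cp\cup\{\infty\}$. By Proposition~\ref{unit}, there is a unit $u$ with
$u\chi\kappa\equiv1$ modulo $z^r\gamma_1\cdots\gamma_{k-1}$. Put
\[
\gamma_k\overset{def}{=}\frac{1-u\chi\kappa}{\gamma_1\cdots\gamma_{k-1}}
\in z^r\St .
\]
Then $\gamma_1\cdots\gamma_k\equiv1\pmod\chi$, and (\ref{prod}) gives
$\gamma_k\equiv\pi_k^0\pmod\chi$. Part {\bf III)} yields a stable DSF with
$\det(I-Q)=u\chi\kappa$. It has exactly $\eta(L,\G)$ hidden unstable modes.
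\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem~\ref{main3}.}
The pole polynomial of $L$, and of each of its rows, is $t^3$. So (\ref{C1})
holds and there is no reversal. Theorem~\ref{main2} gives a stable coprime
DSF.

Take any such DSF, and let $d$ be the McMillan degree of $Q$. Put
$g_1=\pi_1$ and $g_2=\pi_2\cdots\pi_k$, so that $f=1-g_1g_2$. Inverting the
Schur complement on $D$ shows that $g_1$ and $g_2$ are the $(b_2,b_1)$ and
$(b_1,b_2)$ entries of $\operatorname{adj}(I-Q)$. By
Proposition~\ref{facts}~{\bf iv)}, each of $f,g_1,g_2$ has at most $d$ poles
and at most $d$ zeros. In particular $d\ge3$. From (\ref{segment}) and
(\ref{prod}),
\begin{equation}\label{jets}
g_1=e^{Tt}+O(t^3),\qquad g_2=e^{-Tt}+O(t^3).
\end{equation}

Write $f=t^3u$. The function $u$ has at most $2d-3$ finite zeros and poles
in total. By stability and coprimeness, none lies in the disc $|t|<1$. So in
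this disc $u$ has an analytic cube root, and $|u'/u|\le(2d-3)/(1-|t|)$. The
function $\psi=t\,u^{1/3}$ then satisfies
\[
\Big|\frac{t\psi'}{\psi}-1\Big|\le\frac{(2d-3)|t|}{3(1-|t|)}<1
\qquad\text{for }|t|<\frac3{2d}.
\]
By Proposition~\ref{star}, $\psi$ is injective in this smaller disc.
Therefore $g_1g_2=1-\psi^3$ has at most three zeros there, all simple. One
of $g_1,g_2$, say $g$, has at most one.

Let $a$ be the reciprocal of the modulus of that zero in the variable $t$,
with $a=0$ if there is none. The other zeros of $g$ have modulus at least
$3/(2d)$, and its poles have modulus at least $1$. By (\ref{jets}), at $t=0$
we have $g'/g=\pm T$ and $(g'/g)'=0$. The partial fraction expansion of
$g'/g$ gives
\[
T\le a+\tfrac23d^2+d\le a+d^2,\qquad
a^2\le\tfrac49d^3+d\le d^3 .
\]
Hence $T\le d^{3/2}+d^2\le2d^2$. \hfill$\square$

\medskip
\noindent{\bf Proof of Corollary~\ref{dichotomy}.}
Theorems~\ref{main1} and~\ref{main3} show that {\bf i)} and {\bf iii)} are
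equivalent.

Suppose that {\bf i)} fails. Let $\mathbf 1$ be the column of ones, and let
$v$ be obtained from it by changing the sign at one bottleneck. Then
$L=\mathbf 1/(\la-1)+v/(\la-2)$ is fully visible and has $\eta(L,\G)=1$. So
{\bf ii)} fails.

Suppose that {\bf i)} holds and that $L$ is fully visible. Then $\nu(J)=n$
for every nonempty $J$. Thus (\ref{C1}) holds on any graph in which every
node receives an edge. Choose a spanning subgraph of $\G$ consisting of one
cycle and of trees directed away from it, and take a stable DSF on this
subgraph. Its determinant is $1-\prod Q_e$, with the product taken over the
cycle. None of these $Q_e$ can vanish at an unstable pole $\sigma$.

Adding $cz\chi$ to one of them, with $c\in\R$, changes $(f/\chi)(\sigma)$ by
a nonzero multiple of $c$. For generic $c$, the matrix $\Theta(\sigma)$ in
(\ref{Theta}) is therefore invertible at every unstable pole. The rows of
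$[\,I-Q\;\;P\,]$ are then independent there, which proves (\ref{C2}).
Theorem~\ref{main1} gives {\bf ii)}. \hfill$\square$

\medskip
\noindent{\bf Proof of Corollary~\ref{anygraph}.}
Let $(Q,P)$ be a stable coprime DSF, and let $J$ be the node set of a source
component. The rows $J$ of $Q$ vanish outside the columns $J$, so
$(Q_{JJ},P_J)$ is a stable coprime DSF of $L_J$. Hence $\det(I-Q_{JJ})$ has
$\nu(J)=n\geq1$ unstable zeros, which forces $|J|\ge2$. The function
$\det(I-Q)$ is the product of the stable determinants of the components, and
it has only $n$ unstable zeros. So there is only one source component.
Theorem~\ref{main2} gives {\bf iii)}.

Conversely, assume {\bf i)}--{\bf iii)}. Corollary~\ref{dichotomy} or
Theorem~\ref{main2} gives a stable coprime DSF of $L_J$ on $\G_0$. All other
nodes can be reached from $J$. Attach them by trees directed away from $J$,
and choose their rows by Proposition~\ref{exist}. This does not change the
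determinant, which still has exactly $n$ unstable zeros. \hfill$\square$

\end{document}
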